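# Visible and hidden entanglement under global $SU(2)$ control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator that can only rotate all of its $n$ qubits together before readout has access to about $2^nn^2/8$ of the $4^n$ independent observables. We ask what these observables reveal about a pure state. We prove that every pure state, in almost every single-qubit frame, is singled out by them among all density matrices, unless it has a Bell pair as a tensor factor. The reconstruction is Lipschitz stable, and the state is the unique ground state of a Hamiltonian that the simulator can measure. For a fixed frame we give an explicit sufficient condition with an error bound. Exceptional frames, however, can conceal topological order completely: a constant-depth circuit takes the toric code to a state with exactly the statistics of a product of four-qubit states.

---

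*Introduction.* Many quantum simulators resolve individual particles at readout but drive all of them with one field. Van Kirk, Cotler, Huang and Lukin [1] call this *global $SU(2)$ control*. They showed that the observables it can estimate on arbitrary states form a *visible space* of dimension $2^n(n^2+7n+8)/8$. They also found numerically that visible data separate random states of the toric code phase from random trivial states, and inferred that the visible space supports a nonlinear order parameter.

The visible space is an exponentially small part of operator space, yet its dimension exceeds the number of parameters of a pure state. This raises a question: *which kinds of pure-state entanglement can hide from it?*

Rotated spin measurements are known to determine permutation-invariant states [2,3]. The closest work to ours is by Mao, Wang, Gu and Li [4]. Using global control, they certify product states, CSS states, and bipartite graph states with even degrees on one side. They leave the description of all certifiable states open. Protocols for Haar-typical states [5–7] and for arbitrary pure states [8,9] all address some qubits individually. Statements about Haar-typical states also say nothing about any particular entanglement class.

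In this Letter we answer the question in every local-unitary class, up to a null set within that class. The Bell pair is the only obstruction. This parallels the theorem of Walck and Lyons that only generalized GHZ states are undetermined by their proper marginals [10]. We then show that the exceptional null set is large enough to hide a topological phase.

The mechanism is as follows. Each outcome amplitude is a polynomial in the entries of the global rotation, and the experiment supplies its modulus. As in two-dimensional phase retrieval [11], an ambiguity requires a polynomial to factor. We use the symmetric component of the state as a phase reference and descend through the total-spin sectors. Positivity of the density matrix then forces any ambiguity to produce a very special factorization.

*States determined by global control.* An experiment applies $U^{\otimes n}$, with $U\in SU(2)$, and records $b\in\{0,1\}^n$. For a Hermitian operator $X$, write
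$$P_X(b|U)=\langle b|U^{\otimes n}XU^{\dagger\otimes n}|b\rangle,\qquad \|X\|_{\rm vis}=\max_{U,b}|P_X(b|U)|.$$
Following [1], $X$ is *invisible* if $\|X\|_{\rm vis}=0$, and *visible* if it is orthogonal to every invisible operator. For a unit vector $\psi$ we put $\Psi=|\psi\rangle\langle\psi|$.

**Definition 1.** The state $\psi$ is *determined* if $\Psi$ is the only density matrix with statistics $P_\Psi$. It is *stably determined*, with constant $\kappa<\infty$, if every density matrix $\rho$ obeys
$$\|\rho-\Psi\|_1\le\kappa\,\|\rho-\Psi\|_{\rm vis}.$$

Competitors may have any rank, so the first notion is uniqueness among all states [12]. Being the unique ground state of a visible Hamiltonian implies it. For general sets of observables the converse fails [13].

Our first result involves the least probability of a unanimous outcome,
$$\gamma(\psi)=\min_U\big[P_\Psi(0\cdots0|U)+P_\Psi(1\cdots1|U)\big].$$

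**Theorem 1.** *Let $n\ge2$ and $\gamma=\gamma(\psi)>0$. Then $\psi$ is stably determined with $\kappa\le(n/\gamma)^{cn}$, where $c$ is an absolute constant. It is also the unique ground state of a visible Hamiltonian.*

The hypothesis says that the symmetric component of $\psi$ is nonzero and has no antipodal pair of Majorana stars. It constrains only $n+1$ of the $2^n$ coordinates of $\psi$. For example, if $\varphi$ is *any* vector orthogonal to the symmetric subspace, a unit vector $\alpha|0\cdots0\rangle+\varphi$ has $\gamma=2^{1-n}|\alpha|^2$.

*Every entanglement class.* A *frame* is a unitary $V=V_1\otimes\cdots\otimes V_n$ with $V_i\in SU(2)$. It is the same on every copy and need not be known, so it may model static disorder. A *Bell pair* is any maximally entangled state of two qubits.

**Theorem 2.** *Let $\psi$ be any pure state of $n$ qubits. For Haar-almost every frame $V$:*

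1. *If no tensor factor of $\psi$ is a Bell pair, then $V\psi$ is stably determined and is the unique ground state of a visible Hamiltonian.*
2. *Otherwise, $V\psi$ is not determined.*

Arbitrarily weak generic disorder therefore suffices. Theorem 2 does not follow from Theorem 1. For a time-reversal-invariant state, the two unanimous probabilities are equal and vanish along some axis, so $\gamma=0$ in every frame. The toric code on a torus of even side is such a state. Appendix C develops a finer criterion that covers these cases.

*Number of measurements.* A stably determined state can be learned to trace-norm error $\epsilon$ from $\mathrm{poly}(n)\,\kappa^2/\epsilon^2$ randomized global measurements (Appendix D). On such a state one can thus estimate all observables, including the invisible ones.

We do not claim efficiency in $n$, and at this level of generality it is impossible. Appendix D shows that learning a GHZ state in a typical frame requires exponentially many measurements.

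*Applications.* We now return to the order parameter proposed in [1]. If only the entanglement class is wanted, even Bell pairs are harmless.

**Corollary 1.** *There is a single function of the global $SU(2)$ statistics which, for every pure state $\psi$ and almost every frame $V$, maps the statistics of $V\psi$ to the local-unitary class of $\psi$.*

In particular, consider any ensemble of pure states whose preparation ends with independent single-qubit rotations drawn from probability densities. Almost surely, the statistics determine every entanglement entropy and the topological phase. No function can do this for *all* states.

**Theorem 3.** *For every even $L\ge4$, there is a geometrically local circuit of depth $O(1)$, without ancillas, that maps a toric code ground state on the $L\times L$ torus to a state $\psi$ with the following property. For some product $\psi'$ of identical four-qubit states,*
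$$P_\Psi(b|U)=P_{\Psi'}(b|U)\qquad\text{for all }U\text{ and }b.$$

The construction uses the encoding
$$W|0\rangle=|s\rangle|s\rangle,\qquad W|1\rangle=\frac{|0011\rangle-|1100\rangle}{\sqrt2},\tag{1}$$
where $|s\rangle$ is the singlet. These two states have disjoint outcomes along every axis, so their relative phase is invisible.

Theorem 3 is consistent with the numerics of [1], which concern one random ensemble. It shows that the resulting order parameter cannot extend to the whole phase. The obstruction is exact and occurs at constant depth, whereas the computational hardness of recognizing phases with unrestricted measurements [14] grows with the correlation range. Liang [15] gives a related exact obstruction for a four-copy probe of symmetry-protected phases.

*Discussion.* Apart from Bell pairs, what global control misses about a pure state is due to a special alignment of local frames. Several questions remain. When $\gamma=0$, our constant $\kappa$ comes from compactness, and we do not know its typical size. Our reconstruction uses full bit strings, while the order parameter in [1] uses small patches. Whether bounded patches suffice in a generic frame is open. Finally, our hiding construction covers the quantum double of every finite group, but we do not know whether Fibonacci order can be hidden.

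---

# Appendix

Appendix A sets up the polynomial description and a geometric condition that implies stability. Appendix B proves Theorem 1, and Appendix C proves Theorem 2 and Corollary 1. These two appendices are independent of each other. Appendix D treats the number of measurements, and Appendix E proves Theorem 3.

## A. Amplitudes and rigid states

### A.1 Amplitudes as polynomials

For a row vector $x=(x_0,x_1)\in\mathbb C^2$, put $x^\perp=(-\bar x_1,\bar x_0)$. Let $g$ be the matrix with rows $x,y$, and let $\Delta(x,y)=\det g$. The phrase "on $SU(2)$" means $|x|=1$ and $y=x^\perp$, where $\Delta=1$. Integrals are over normalized invariant measures.

For a vector $\varphi$, define
$$F_\varphi(v^1,\dots,v^n)=(v^1\otimes\cdots\otimes v^n)\varphi,\qquad A^\varphi_b(x,y)=\langle b|g^{\otimes n}|\varphi\rangle.$$
Thus $A^\varphi_b$ is the multilinear form $F_\varphi$ evaluated with $x$ at the zeros of $b$ and $y$ at its ones. It has bidegree $(n-|b|,|b|)$. Its restriction to the diagonal does not depend on $b$:
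$$A_b^\varphi(x,x)=q_\varphi(x):=F_\varphi(x,\dots,x).$$

For a bihomogeneous polynomial $A$, set $A^*(x,y)=\overline{A(-y^\perp,x^\perp)}$. This is a polynomial with the two degrees exchanged. It equals $\bar A$ on $SU(2)$, and $\Delta^*=\Delta$. A bihomogeneous polynomial that vanishes on $SU(2)$ is zero, because $A(x,x^\perp)$ then vanishes identically as a polynomial in $x,\bar x$.

For $0\le a\le n/2$, let $\Pi_a$ project onto total spin $n/2-a$, and write $\varphi_a=\Pi_a\varphi$.

**Lemma 1 (Spin sectors).** *The polynomial $A_b^{\varphi_a}$ is divisible by $\Delta^a$. In particular it vanishes if $|b|<a$. For $k\le n/2$,*
$$\int dU\sum_{|b|=k}U^{\dagger\otimes n}|b\rangle\langle b|U^{\otimes n}=\sum_{a\le k}\frac{\Pi_a}{n-2a+1}.\tag{A1}$$

*Proof.* By Schur–Weyl duality, $g^{\otimes n}$ acts on the range of $\Pi_a$ as copies of $(\det g)^a\,\mathrm{Sym}^{n-2a}(g)$. This gives divisibility. The projector onto strings of weight $k$ has rank one on each copy if $a\le k$, and rank zero otherwise. Schur's lemma gives (A1). ∎

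### A.2 Rigid states

**Definition 2 (Rigidity).** Let $Q=1-\Psi$, and let $\mathcal K_\psi$ be the closed cone of Hermitian $X$ with $QXQ\succeq0$. We call $\psi$ *rigid* if $\mathcal K_\psi$ contains no nonzero invisible operator.

The next lemma is the usual tangent-cone argument of convex recovery [16].

**Lemma 2.** *A rigid state is stably determined and is the unique ground state of a visible Hamiltonian.*

*Proof.* The seminorm $\|\cdot\|_{\rm vis}$ is positive on the compact set $\{X\in\mathcal K_\psi:\|X\|_1=1\}$. Since $\rho-\Psi\in\mathcal K_\psi$, stability follows.

Let $\mathcal I$ be the real space of invisible Hermitian operators. By rigidity, the subspace $Q\mathcal IQ$ misses the compact convex set of density matrices on $\psi^\perp$. A separating hyperplane gives $H=QHQ$ that is orthogonal to $Q\mathcal IQ$ and positive definite on $\psi^\perp$. Then $H\perp\mathcal I$, so $H$ is visible, and $H\psi=0$. ∎

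Every $X\in\mathcal K_\psi$ can be written as
$$X=|\psi\rangle\langle\chi|+|\chi\rangle\langle\psi|+\sum_r|\varphi^r\rangle\langle\varphi^r|.\tag{A2}$$
We will use two freedoms in this representation. We may add any multiple of $\psi$ to a vector $\varphi^r$, absorbing the change into $\chi$. We may also add an imaginary multiple of $\psi$ to $\chi$. On $SU(2)$, the quantity $P_X(b|U)$ equals the polynomial
$$D_b=A_b^\psi A_b^{\chi*}+A_b^\chi A_b^{\psi*}+\sum_rA_b^{\varphi^r}A_b^{\varphi^r*},\tag{A3}$$
which has bidegree $(n,n)$.

## B. The unanimity criterion

We write $[t^j]$ for the coefficient of $t^j$. Suppose that $G$ is bihomogeneous, possibly vector-valued, of degree at most $n$ in $y$, and of norm at most $1$ for unit $x,y$. Cauchy's estimate on $|t|=n^{-1/2}$ gives
$$\big\|[t^j]\,G(x,x+tx^\perp)\big\|\le2n^{j/2}\qquad(|x|=1).\tag{B1}$$

### B.1 A quantitative Bézout equation

The following proof uses the Koszul-complex method from the corona problem [17].

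**Lemma 3.** *Let $f,g$ be binary forms of degree $n$ such that $w=|f|^2+|g|^2$ lies in $[\gamma,1]$ on the unit sphere. Let $B,B'$ be forms of degree $d<n$, and put $E=Bg+B'f$. Then $\|B\|_{L^2}\le5\sqrt n\,\gamma^{-2}\|E\|_{L^2}$.*

*Proof.* On the unit sphere put $h=(B\bar f-B'\bar g)/w$. Then
$$B=fh+\bar gE/w,\qquad B'=-gh+\bar fE/w.\tag{B2}$$
The tangential derivation $J=x_0\partial_{\bar x_1}-x_1\partial_{\bar x_0}$ annihilates holomorphic functions. Apply it to both identities, multiply them by $\bar f$ and $-\bar g$ respectively, and add. This gives
$$w^2Jh=E\,(\bar g\,J\bar f-\bar f\,J\bar g).$$
By (B1), $|J\bar f|=|[t]f(x+tx^\perp)|\le2\sqrt n$, and likewise for $g$. Hence $|Jh|\le4\sqrt n\,\gamma^{-2}|E|$.

The operator $J$ is an $\mathfrak{su}(2)$ raising operator. The commutator $[J,J^\dagger]$ acts as multiplication by $m$ on functions satisfying $h(e^{i\theta}x)=e^{im\theta}h(x)$. Our $h$ has $m=d-n$, so
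$$\|Jh\|_{L^2}^2=\|J^\dagger h\|_{L^2}^2+(n-d)\|h\|_{L^2}^2\ge\|h\|_{L^2}^2.$$
Substituting in the first identity of (B2) proves the claim. ∎

### B.2 Proof of Theorem 1

Take $X\in\mathcal K_\psi$, and put $\eta=\|X\|_{\rm vis}$ and $\eta'=8^n\eta$. We show that $\|X\|_1\le(n/\gamma)^{cn}\eta$. This gives the stated constant and proves rigidity, so Lemma 2 supplies the Hamiltonian.

The two unanimous outcomes correspond to orthonormal symmetric vectors, so $\|\psi_0\|^2\ge\gamma$. Using the freedoms in (A2), arrange that each $\varphi^r$ is orthogonal to $\psi_0$ and that $\langle\psi_0|\chi\rangle$ is real. Define
$$m_a=\sum_r\|\varphi^r_a\|^2,\qquad s_a=\|\chi_a\|+m_a.$$

By the singular value decomposition and the maximum principle, a polynomial on the operator-norm unit ball of $2\times2$ matrices attains its maximum modulus at a unitary. Homogeneity therefore gives
$$|D_b(x,y)|\le(|x|^2+|y|^2)^n\,\eta.\tag{B3}$$

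*The symmetric sector.* For unit $x,x'$ we have $D_{0\cdots0}(x,x'^\perp)=x^{\otimes n}X(x'^{\otimes n})^\dagger$. Also $\Pi_0=(n+1)\int(x^{\otimes n})^\dagger x^{\otimes n}\,dx$. By (B3), the operator $X_0=\Pi_0X\Pi_0$ obeys
$$\|X_0\|_1\le(n+1)^22^n\eta\le\eta'.$$
Compressing $X_0$ to $\psi_0^\perp$ gives $m_0\le\eta'$. Moreover,
$$\langle\chi_0|X_0|\psi_0\rangle=\langle\chi_0|\psi_0\rangle^2+\|\chi_0\|^2\|\psi_0\|^2\ge\gamma\|\chi_0\|^2.$$
Thus $s_0\le2\eta'/\gamma$.

*The lower sectors.* Fix $1\le k\le n/2$. For $a\le k$, let $G_a^\varphi=(A_b^{\varphi_a}/\Delta^a)_{|b|=k}$, regarded as a vector with the Euclidean norm. We claim that
$$\|G_a^\varphi(x,y)\|\le2n^{k-a}\|\varphi_a\|\qquad(|x|=|y|=1).\tag{B4}$$
Write $y=ux+tx^\perp$, so that $\Delta=t$ and $|u|,|t|\le1$. Identify bit strings with their sets of ones. Multilinearity gives
$$A_S^{\varphi_a}(x,y)=\sum_{R\subseteq S}u^{k-|R|}\,t^{|R|}A_R^{\varphi_a}(x,x^\perp).$$
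The numbers $A_R^{\varphi_a}(x,x^\perp)$ form a vector of norm $\|\varphi_a\|$ and vanish for $|R|<a$. The inclusion matrix of $i$-sets in $k$-sets has row and column sums at most $n^{k-i}$, and hence norm at most $n^{k-i}$. Summing over $a\le i\le k$ proves (B4). The same bound holds for $G_a^{\varphi*}$.

Now expand $\chi$ and the $\varphi^r$ in (A3) into spin sectors. Substitute $y=x+tx^\perp$ with $|x|=1$, so again $\Delta=t$, and extract $[t^k]$. The terms containing $\chi_k$ contribute
$$E_b=B_b\,g+B_b'\,f,$$
where
$$B_b=A_b^{\chi_k}/\Delta^k,\qquad B_b'=B_b^*(x,x),\qquad f=q_\psi(x),\qquad g=(-1)^{n-k}\,\overline{q_\psi(x^\perp)}.$$
Here $B_b$ and $B_b'$ are forms in $x$ of degree $n-2k$. The sum $|f|^2+|g|^2$ is the probability of a unanimous outcome, so it lies in $[\gamma,1]$.

Cauchy's estimate on $|t|=1$ and (B3) give $|[t^k]D_b|\le3^n\eta$. We bound the remaining terms using (B1), (B4), Cauchy–Schwarz in $r$, and the fact that $|A_b^\psi|\le1$ for unit $x,y$. The result is
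$$\|(E_b(x))_b\|\le\eta'+8\sum_{a<k}n^{2(k-a)}s_a+8n^{3k}\!\!\sum_{a+a'\le k}\!\!\sqrt{s_as_{a'}}.$$

By (A1), $\|\chi_k\|^2=(n-2k+1)\sum_b\|B_b\|_{L^2}^2$. Lemma 3 therefore gives
$$\|\chi_k\|\le7n\gamma^{-2}\sup_x\|(E_b(x))_b\|.$$
Subtracting (A1) for $k-1$ from (A1) for $k$ gives $|\mathrm{tr}\,\Pi_kX|\le(n+1)2^n\eta\le\eta'$. Since $\mathrm{tr}\,\Pi_kX=2\,\mathrm{Re}\langle\chi_k|\psi_k\rangle+m_k$, we obtain $m_k\le\eta'+2\|\chi_k\|$. With $\Lambda=200n/\gamma^2$, these estimates combine into
$$s_k\le\Lambda\Big[\eta'+\sum_{a<k}n^{2(k-a)}s_a+n^{3k}\!\!\sum_{a+a'\le k}\!\!\sqrt{s_as_{a'}}\Big].\tag{B5}$$

*Solving the recursion.* Put $K=(16\Lambda n^3)^2$ and $M=\max_as_a/K^a$. The last sum in (B5) has at most $4^k$ terms, so
$$\frac{s_k}{K^k}\le\Lambda\eta'+\Lambda M\Big[\frac{2n^2}{K}+\Big(\frac{4n^3}{\sqrt K}\Big)^k\Big]\le\Lambda\eta'+\frac M2.$$
Together with $s_0\le\Lambda\eta'$, this gives $M\le2\Lambda\eta'$. Finally,
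$$\|X\|_1\le2\sum_as_a\le4K^{n/2}M\le8\Lambda\,(128\Lambda n^3)^n\,\eta.$$
This is at most $(n/\gamma)^{cn}\eta$ for an absolute constant $c$. ∎

## C. Generic frames

### C.1 Ambiguity forces a factorization

**Lemma 4.** *Let $0\le k\le n/2$. Let $A(x,y)$ have bidegree $(n-k,k)$, and let $B(x),B_r(x)$ be forms of degree $n-2k$. Suppose that*
$$2\,\mathrm{Re}(A\bar B)+\sum_r|B_r|^2=0\quad\text{on }SU(2).\tag{C1}$$
*Then each $B_r$ is a constant multiple of $B$. If $B\ne0$, then $A=BC$ for a polynomial $C$ whose real part is constant on $SU(2)$.*

*Proof.* The case $B=0$ is immediate. Otherwise, consider a root of $B$ of multiplicity $\mu$. After a right translation by $SU(2)$, we may take this root to be $(1,0)$. Put
$$a(z,\bar z)=A\big((1,z),(-\bar z,1)\big),\qquad\beta(z)=B(1,z),\qquad\beta_r(z)=B_r(1,z).$$
Then (C1) reads
$$2\,\mathrm{Re}(a\bar\beta)=-(1+|z|^2)^k\sum_r|\beta_r|^2\le0,\tag{C2}$$
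where $\beta=\beta_0z^\mu+O(|z|^{\mu+1})$ and $\beta_0\neq0$.

Suppose the lowest nonzero homogeneous part $a_d$ of $a$ had degree $d<\mu$. On the unit circle, $a_d\bar\beta_0\bar z^\mu$ would be a nonzero trigonometric polynomial with only strictly negative frequencies. Its real part would be nonzero with mean zero, and hence positive somewhere. This contradicts (C2) for small $|z|$.

Therefore $a=O(|z|^\mu)$, and (C2) gives $\beta_r=O(|z|^\mu)$. This holds at every root, so $B$ divides $B_r$. Their degrees agree, so $B_r=c_rB$.

With $\lambda=\sum_r|c_r|^2$, equation (C1) now extends to the bihomogeneous identity
$$AB^*+A^*B=-\lambda\,\Delta^kBB^*.$$
The polynomial $B$ depends only on $x$, and $B^*$ only on $y$, so they are coprime. Hence $B$ divides $A$. The quotient has real part $-\lambda/2$ on $SU(2)$. ∎

**Definition 3 (Degenerate outcomes).** A string $b$ of weight $1\le k\le n/2$ is *degenerate* for $\psi$ if $A_b^\psi=B(x)\,C(x,y)$, where $B$ is a nonzero form of degree $n-2k$ and $\mathrm{Re}\,C$ is constant on $SU(2)$.

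**Proposition 1 (Criterion for rigidity).** *If $q_\psi\ne0$ and no string is degenerate, then $\psi$ is rigid.*

*Proof.* Let $X$ in (A2) be invisible, so that $D_b=0$ for all $b$. Lemma 4 with $k=0$ shows that $q_\chi$ and all the $q_{\varphi^r}$ are multiples of $q_\psi$. Use the first freedom in (A2) to make every $q_{\varphi^r}$ zero. For the new representation, Lemma 4 again gives $q_\chi=cq_\psi$, and now (C1) forces $\mathrm{Re}\,c=0$. Use the second freedom to make $q_\chi$ zero. By (A1), $\chi_0=\varphi_0^r=0$.

Suppose inductively that $\chi_a=\varphi_a^r=0$ for all $a<k$, where $1\le k\le n/2$. For $|b|=k$, Lemma 1 gives
$$A_b^\chi=\Delta^kB(x),\qquad A_b^{\varphi^r}=\Delta^kB_r(x).$$
The equation $D_b=0$ is then (C1) with $A=A_b^\psi$. Since $b$ is not degenerate, Lemma 4 forces $B=0$ and all $B_r=0$. By (A1), $\chi_k=\varphi_k^r=0$. Thus $X=0$. ∎

### C.2 Removing degeneracies

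Any factorization of the multilinear form $F_\psi$ splits the sites into disjoint sets. The irreducible factors of $F_\psi$ therefore correspond to the indecomposable tensor factors of $\psi$, which we call its *factors*. Dimensions below are real dimensions of semialgebraic sets.

**Lemma 5.** *Let $F$ be a nonzero multilinear form on $k$ sites. The set of $(V_i)\in SU(2)^k$ for which $F(yV_1,\dots,yV_k)$ vanishes identically in $y$ has codimension at least $3$.*

*Proof.* For $k=0$ the set is empty. Otherwise write $F=v^k_0F_0+v^k_1F_1$. By induction, outside a set of codimension at least $3$, the polynomials $f_j(y)=F_j(yV_1,\dots,yV_{k-1})$ are not both zero. The identity $(yV_k)_0f_0+(yV_k)_1f_1\equiv0$ then fixes the Möbius map $[y]\mapsto[yV_k]$. This fixes $V_k$ up to sign. ∎

**Lemma 6 (No factor in $x$ alone).** *Suppose that every factor of $\varphi$ contains a site where $b_i=1$. Then for almost every $V$, there is no $x\neq0$ with $A_b^{V\varphi}(x,\cdot)\equiv0$.*

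*Proof.* Let $S$ and $T$ be the sets of ones and zeros of $b$. Regard $F_\varphi$ as a form in the $S$ variables, with coefficients that are forms in the $T$ variables. By hypothesis these coefficients have no common factor. Their common zero set $Z\subset(\mathbb{CP}^1)^T$ thus has real codimension at least $4$.

Fix $[x]\in\mathbb{CP}^1$. The map $V\mapsto([xV_i])_{i\in T}$ is a submersion, so the preimage of $Z$ has codimension at least $4$. Outside this preimage, Lemma 5 applies to the remaining form on $S$. Hence the frames with $A_b^{V\varphi}(x,\cdot)\equiv0$ have codimension at least $3$. Their union over the two-dimensional family of points $[x]$ has codimension at least $1$. ∎

**Lemma 7 (Collinear amplitudes).** *Suppose that, for a set of frames $V$ of positive measure, the values of $A_b^{V\varphi}$ on $SU(2)$ lie on a straight line in $\mathbb C$. Then every factor of $\varphi$ is a Bell pair.*

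*Proof.* Collinearity of the values at three given points is a real-analytic condition on $V$. Since $SU(2)^n$ is connected, the values lie on a line for *every* frame.

Fix a factor $\xi$, on a set of sites $I$. We first find nonzero rows $(v^i)_{i\in I}$ at which $F_\xi$ vanishes but its derivative in each $v^i$ does not. For $|I|=1$ this is immediate. For $|I|\ge2$, choose one nonzero partial derivative for each site. None of them is divisible by the irreducible polynomial $F_\xi$, so neither is their product. The Nullstellensatz gives a zero of $F_\xi$ at which this product is nonzero. By multilinearity, every row is nonzero there.

Normalize these rows, and choose $V_i$ to have $v^i$ as its row number $b_i$. Choose the frames of the other factors so that their amplitudes at $b$ are nonzero. Then
$$\langle b|V\varphi\rangle=0,\qquad a_i:=\langle b\oplus e_i|V\varphi\rangle\ne0\iff i\in I.$$
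Consequently,
$$A_b^{V\varphi}\big((1,z),(-\bar z,1)\big)=z\!\!\sum_{i\in I,\,b_i=0}\!\!a_i\;-\;\bar z\!\!\sum_{i\in I,\,b_i=1}\!\!a_i+O(|z|^2).$$
Normalizing the rows does not change the linear term. Collinearity makes its real Jacobian vanish, so the two sums have equal modulus.

Further diagonal rotations change the relative phases of the $a_i$ arbitrarily. Equality of the moduli can survive this only if each sum has exactly one term. So $\xi$ is an entangled state of two qubits, on which $b$ reads $01$ or $10$. Repeating the computation in a Schmidt frame, where $\xi=\alpha|00\rangle+\beta|11\rangle$, gives $|\alpha|=|\beta|$. ∎

### C.3 Proof of Theorem 2

*Part 1.* By Lemma 5, $q_{V\psi}\ne0$ for almost every $V$. By Proposition 1 and Lemma 2, it remains to show that each fixed $b$ with $1\le|b|\le n/2$ is almost surely nondegenerate.

Write $\psi=\zeta\otimes\varphi$, where $\zeta$ collects the factors on which $b$ is identically zero. Then
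$$A_b^{V\psi}=q(x)\,A'(x,y),$$
where $q=q_{V\zeta}$ and $A'$ is the corresponding amplitude of $V\varphi$. If there are no such factors, $q=1$. The following statements hold almost surely.

1. $A'$ has no nonconstant factor depending only on $x$. This is Lemma 6.
2. $q\neq0$, and $A'(x,x^\perp)\ne0$ at each root $x$ of $q$. The first assertion is Lemma 5. The finitely many roots depend only on the frames of $\zeta$, and at each root $A'(x,x^\perp)$ is a nonzero real-analytic function of the other frames.
3. The values of $A'$ on $SU(2)$ are not collinear. This is Lemma 7, since $\varphi$ has at least one factor and none is a Bell pair.

Suppose that $qA'=BC$ as in Definition 3. By (1), $B$ divides $q$, so $C=(q/B)A'$. If $q/B$ is constant, then $A'$ has collinear values, contradicting (3). Otherwise $q/B$ has a root. By (2), in a local coordinate at that root, $C=c\,z^\mu(1+o(1))$ with $c\ne0$ and $\mu\ge1$. Then $\mathrm{Re}\,C$ takes both signs, which is again a contradiction.

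*Part 2.* A Bell pair has maximally mixed one-qubit marginals. Its statistics along an axis $u$ are therefore fixed by $\langle\sigma_u\otimes\sigma_u\rangle$, and are unchanged by swapping its two qubits.

The swap changes the state unless the pair is a swap eigenvector. This is a real-analytic condition on $V$ that fails for $(|01\rangle+i|10\rangle)/\sqrt2$, so it holds only on a null set. Swapping the pair inside $V\psi$ thus gives a different state with the same statistics. ∎

### C.4 Proof of Corollary 1

Given the statistics, consider all density matrices consistent with them. Let $R$ be the largest set of qubits on which they all have the same pure marginal.

For almost every $V$, the set $R$ is exactly the union of the factors that are not Bell pairs. Indeed, Part 1 applied to the marginal statistics shows that this union qualifies. Any qualifying set is a union of factors, and the swap in Part 2 shows that it contains no Bell pair.

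The qubits outside $R$ form Bell pairs. For two qubits in different pairs, $\langle\sigma_u\otimes\sigma_u\rangle$ vanishes for all $u$. Within a pair it does not, because the $3\times3$ correlation matrix is orthogonal and so cannot be antisymmetric. The statistics therefore determine the pairing, and with it the local-unitary class. ∎

## D. Number of measurements

*Upper bound.* The probability $P_\rho(b|U)$ is a polynomial of degree at most $n$ in the measurement axis $u\in S^2$. Expand it in the $(n+1)^2$ orthonormal real spherical harmonics $Y_j$ of degree at most $n$, which satisfy $|Y_j|\le n+1$. For a uniformly random axis, each coefficient is the mean of $Y_j(u)\,\mathbf 1[\text{outcome}=b]$.

By Hoeffding's inequality and a union bound, $\mathrm{poly}(n)/\eta^2$ measurements estimate all coefficients to within $\eta/(n+1)^3$, with probability at least $0.99$. This estimates $P_\rho$ uniformly to within $\eta$. Output any density matrix whose statistics are within $\eta$ of the estimate. If the true state is stably determined, the trace-norm error is at most $2\kappa\eta$.

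*Lower bound.* Consider the orthogonal states $V(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$ for a Haar-random frame. Let $r_i$ be the Bloch vector of $V_i|0\rangle$, and let $\theta_i$ be its angle with $u$. The two outcome distributions differ only in the interference term. Their total variation distance is at most
$$\prod_i\sin\theta_i\le\Big(1-\frac1n\sum_i(r_i\cdot u)^2\Big)^{n/2}.$$
By the law of large numbers, $\frac1n\sum_ir_ir_i^{\mathsf T}\succeq\frac14$ with probability tending to one. On this event the distance is at most $(3/4)^{n/2}$ for every axis. Distinguishing the two states then takes $\Omega((4/3)^{n/2})$ measurements, even if the axes are chosen adaptively.

## E. Hiding topological order

### E.1 An invisible relative phase

**Lemma 8.** *Let $W$ be the isometry in (1), and let $\rho$ be any $m$-qubit state. The statistics of $W^{\otimes m}\rho\,W^{\dagger\otimes m}$ depend only on the diagonal of $\rho$.*

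*Proof.* Call $b\in\{0,1\}^4$ *alternating* if $b_1\ne b_2$ and $b_3\ne b_4$. The vector $U^{\otimes4}W|0\rangle=W|0\rangle$ is supported on alternating strings.

The vector $W|1\rangle$ is even under the swaps $(12)$ and $(34)$, and odd under $(13)(24)$. Permutations commute with $U^{\otimes4}$, so $U^{\otimes4}W|1\rangle$ has the same symmetries. Its four alternating amplitudes are therefore equal. The amplitude of $0101$ is its own negative, so all four vanish.

For each outcome on the $4m$ qubits, at most one logical basis string thus has a nonzero amplitude. No off-diagonal entry of $\rho$ contributes. ∎

**Observation (Four qubits are necessary).** *For $n\le3$, no two nonzero vectors have disjoint outcomes along every axis.*

*Proof.* Disjointness gives $A_b^\varphi A_b^{\varphi'*}=0$, so for each $b$ one of the two polynomials is zero. If $q_\varphi\neq0$, then no $A_b^\varphi$ is zero, which forces $\varphi'=0$. Hence $q_\varphi=q_{\varphi'}=0$, and both vectors have spin $n/2-1$.

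Now $\sum_{|b|=1}A_b^\varphi(x,y)=[t]\,q_\varphi(x+ty)=0$, while by (A1) the summands are not all zero. Each vector therefore uses at least two strings of weight one. Disjointness requires four such strings. ∎

### E.2 Proof of Theorem 3

Take the ground state $|\mathrm{TC}_L\rangle\propto\sum_v|dv\rangle$. Here $v$ assigns a bit to each vertex, and $(dv)_e$ is the sum modulo two of the bits at the ends of the edge $e$. The circuit has three stages.

*Freeing qubits.* This stage is one step of the entanglement renormalization of [18]. Partition the vertices into $2\times2$ cells. In each cell, choose a root and a spanning tree of three edges. Parametrize $v$ by its root values and the values of $dv$ on the tree edges.

The value of each remaining edge is a sum of boundedly many nearby tree values, plus the two root values if the edge joins two cells. Local CNOT gates remove the dependence on the tree values. The tree edges are then in $|+\rangle$, and the fourth edge of each cell is in $|0\rangle$. Two parallel edges joining adjacent cells carry the same bit, so one more CNOT resets one of them. We obtain $|\mathrm{TC}_{L/2}\rangle$ on $m=L^2/2$ qubits, each with three unentangled qubits nearby.

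*Flattening the amplitudes.* Choose a spanning tree of the coarse lattice. The tree values $t$ are uniform and determine the other edges, so
$$|\mathrm{TC}_{L/2}\rangle\propto\sum_t|t\rangle|f(t)\rangle$$
for some function $f$. Apply a Hadamard gate to every edge outside the tree. All amplitudes become $\pm2^{-m/2}$, so the resulting state has the same diagonal as $|+\rangle^{\otimes m}$.

*Encoding.* Apply $W$ to each coarse qubit, using its three spare qubits. By Lemma 8, the final state $\psi$ has exactly the statistics of $\psi'=(W|+\rangle)^{\otimes m}$. All three stages are geometrically local and have constant depth. ∎

If ancillas are allowed, the last two stages apply to any state $\sum_t\alpha(t)|t\rangle|f(t)\rangle$ for which $|\alpha|^2$ is a product distribution over sites. This includes every stabilizer state. It also includes the uniform superposition of pure-gauge configurations in the quantum double model of any finite group, with each edge stored in a fixed number of qubits.
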